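# The limits of bias cancellation by a bandwidth vector in multivariate local linear regression

Claude

*Autonomous unpublished manuscript*

**Summary.** When each of $d$ regressors has its own bandwidth, the biases from different directions can cancel, and local linear regression can converge faster than $n^{-4/(d+4)}$. We determine how far this can go. We consider integrated squared error over an interior region, a smooth positive design density, bandwidths that shrink at polynomial rates, and products of the Epanechnikov, biweight, triweight or tricube kernel. For any bandwidth sequence and $m=1,\dots,d$, the analytic regression functions on which the rate $n^{-4m/(4m+d)}$ is beaten are determined by at most $2^m m!$ functions of $d-m$ variables. The continuous functions on which $n^{-4/5}$ is beaten span a space of dimension at most $2^d d!$. Under a uniform design all these bounds are attained, and they give a lower bound that holds for every bandwidth selector and for each regression function other than an exponential polynomial. The proof reduces the moments of the kernel modulo a prime. An example shows that a restriction on the kernel is needed.

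*Keywords*: Bandwidth vector; Bias cancellation; Lower bound; Mean value property; Product kernel; Saturation

## 1. Introduction

The theory of bandwidth selection rests on a balance between the leading terms of the bias and the variance. For local linear regression with one bandwidth per regressor, Yang and Tschernig (1999) proved that this balance has a unique solution, and they estimated it by a plug-in rule. The resulting error has order $n^{-4/(d+4)}$. They assumed that no non-trivial combination of the second derivatives $f_{11},\dots,f_{dd}$ with non-negative coefficients vanishes, and they showed by the example $\exp(x_1)\sin(\pi x_2)$ that this curvature condition can fail. With one regressor it fails only for straight lines. With several it fails on an infinite-dimensional class, which contains all harmonic functions. The bandwidths can then be tuned to remove the leading bias, and possibly many later terms.

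Some gains of this kind are known. In density estimation, Terrell and Scott (1992) used a local bandwidth matrix to remove the leading bias where the Hessian is indefinite, which gives the rate $n^{-8/(d+8)}$. Sain and Scott (2002) studied local bandwidths with zero bias. A different gain comes from smoothing out irrelevant directions with large bandwidths; see Hall *et al.* (2007) and Moriyama (2026). We know of no lower bound that limits the cancellation obtainable from a shrinking bandwidth vector.

The closest mathematical work concerns functions that equal their averages over all dilations of one fixed window. Friedman and Littman (1962) and Flatto (1963) studied such functions, Garsia and Rodemich (1966) treated product measures and Kijowski (2020) allowed a weight. Building on Steinberg (1964), Iwasaki (2012) proved that for the cube they form a space of polynomials of dimension $2^d d!$. Our attaining examples use the differential equations of this theory.

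A lower bound for bandwidth vectors needs more, because the shape of the window is no longer fixed. The bandwidths may have different orders, so that a second derivative in one direction cancels a fourth derivative in another. Their ratios may also drift with $n$. Proposition 2 gives a kernel for which unequal orders defeat the bound suggested by the fixed-window theory. We prove that this never happens for the Epanechnikov, biweight, triweight and tricube kernels, in any dimension and under any smooth design. The reason is arithmetic. After rescaling, the moment series of the Epanechnikov kernel is congruent to $1+z$ modulo 5, and for $1+z$ the cancellation equations can be analysed explicitly.

Section 2 fixes the notation and replaces the random error by a non-random risk. Section 3 states the lower bounds, and Section 4 shows that they are attained. Section 5 concludes. Appendix A deals with the kernels. Appendix B lists the assumptions and proves the theorems.

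## 2. Background

We observe an independent sample $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, from the model

$$Y=f(\mathbf X)+g(\mathbf X)\epsilon ,$$

where $\mathbf X\in R^d$ has density $p$, and $\epsilon$ is independent of $\mathbf X$ with mean 0 and variance 1. Let $K$ be a symmetric, compactly supported, Lipschitz probability density on $R$. Write

$$K(\mathbf u)=\prod_\lambda K(u_\lambda),\qquad \mathbf{hu}=(h_1u_1,\dots,h_du_d),\qquad \Pi=h_1\cdots h_d,\qquad K_{\mathbf h}(\mathbf{hu})=K(\mathbf u)/\Pi .$$

The local linear estimator $\hat f_{\mathbf h}(\mathbf x)$ is the intercept in the least squares regression of $Y_i$ on $\mathbf X_i-\mathbf x$ with weights $K_{\mathbf h}(\mathbf X_i-\mathbf x)$. Its error is

$$\mathrm{ISE}(\mathbf h)=\|\hat f_{\mathbf h}-f\|^2,\qquad \|\varphi\|^2=\int\varphi^2wp .$$

The weight $w$ is supported on a compact box $S$ with interior $S^\circ$. The density $p$ is smooth and positive on an open set $\Omega\supset S$, so there are no boundary effects. The function $f$ need only be continuous. For a fixed $\delta\in(0,1/(10d)]$, which may be arbitrarily small, the bandwidths range over

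$$\mathcal H_n=\{\mathbf h:\ 0<h_\lambda\le n^{-\delta}\text{ for all }\lambda,\ \ \Pi\ge n^{-1+\delta}\}.$$

The usual asymptotic mean integrated squared error is uninformative once its bias term vanishes, so we keep the whole bias. With $z(\mathbf u)=(1,\mathbf u^{\rm T})^{\rm T}$, define

$$D_{\mathbf h}(\mathbf x)=\int K(\mathbf u)z(\mathbf u)z(\mathbf u)^{\rm T}p(\mathbf x+\mathbf{hu})\,d\mathbf u,$$

$$\theta_{\mathbf h}(\mathbf x)=D_{\mathbf h}(\mathbf x)^{-1}\int K(\mathbf u)z(\mathbf u)(fp)(\mathbf x+\mathbf{hu})\,d\mathbf u .$$

The population version of the estimator is $T_{\mathbf h}f=e_0^{\rm T}\theta_{\mathbf h}$, where $e_0=(1,0,\dots,0)^{\rm T}$. Put

$$R_n(\mathbf h,f)=\|T_{\mathbf h}f-f\|^2+\frac{1}{n\Pi}\int K^2(\mathbf u)\,d\mathbf u\int g^2w .$$

*Theorem 1.* Under assumptions 1–3,

$$\sup_{\mathbf h\in\mathcal H_n}\left|\frac{\mathrm{ISE}(\mathbf h)}{R_n(\mathbf h,f)}-1\right|\to0\quad\text{in probability.}$$

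Approximations of this kind go back to Marron and Härdle (1986). We include a proof because we need one that assumes nothing about the size of the bias. By theorem 1, a lower bound for $\inf_{\mathbf h}R_n$ applies to every selector with values in $\mathcal H_n$, even one that knows $f$.

The kernel enters through the series

$$M(z)=\sum_{k\ge0}M_kz^k,\qquad M_k=\frac1{(2k)!}\int u^{2k}K(u)\,du .$$

Assumption 4 asks for a prime that divides the numerator of $M_k/M_1^k$ for every $k\ge2$. For the Epanechnikov kernel,

$$M(z/M_1)=1+z+\tfrac5{14}z^2+\tfrac{25}{378}z^3+\cdots,$$

and the prime is 5. Proposition 1 verifies the assumption for all four kernels named above.

## 3. Lower bounds

For $m\ge1$ let

$$\tau_m=n^{-4m/(4m+d)} .$$

Thus $\tau_1=n^{-4/(d+4)}$ is the rate under the curvature condition, and $\tau_d=n^{-4/5}$ in every dimension.

Fix a non-random sequence $\mathbf h(n)\in\mathcal H_n$, defined for infinitely many $n$, with $h_1\ge\dots\ge h_d$. The ordering can always be arranged by taking a subsequence and relabelling the regressors. Let $V_m$ consist of the restrictions to $S^\circ$ of the continuous functions $f$ with

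$$R_n\{\mathbf h(n),f\}=o(\tau_m).$$

By theorem 1, this is equivalent to $\mathrm{ISE}\{\mathbf h(n)\}=o_p(\tau_m)$. For $0\le m\le d$ define the set of multi-indices

$$A_m=\{\beta\in\{0,1,2,\dots\}^d:\ \beta_\lambda<2\lambda\text{ for }\lambda=1,\dots,m\}.$$

Derivatives of continuous functions are taken in the sense of distributions on $S^\circ$.

*Theorem 2.* Suppose that assumptions 1–4 hold.

(a) For $1\le m\le d$ there are a constant $C$ and functions $b_{\alpha\beta}\in C^\infty(S^\circ)$ such that, for every multi-index $\alpha$ and every $f\in V_m$,

$$\partial^\alpha f=\sum_{\beta\in A_m,\ |\beta|\le C|\alpha|}b_{\alpha\beta}\,\partial^\beta f. \tag{3.1}$$

If $p$ is constant on $\Omega$, the $b_{\alpha\beta}$ are constants.

(b) The set $V_d$ is either empty or a linear space of infinitely differentiable functions, of dimension at most $2^d d!$.

To interpret part (a), fix the first $m$ co-ordinates. By equation (3.1), an analytic $f\in V_m$ is determined by the values on this slice of the $2^m m!$ functions $\partial_1^{\beta_1}\cdots\partial_m^{\beta_m}f$ with $\beta_\lambda<2\lambda$. Each rate $\tau_m$ that is beaten therefore costs one free variable, and after $d$ steps none is left. For $d=1$, part (b) is the familiar fact that $n^{-4/5}$ is beaten only on the two-dimensional space of straight lines.

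*Corollary 1.* Under assumptions 1–4, if $f$ is not infinitely differentiable on $S^\circ$, then for some $c>0$

$$P\Big\{\inf_{\mathbf h\in\mathcal H_n}\mathrm{ISE}(\mathbf h)\ge c\,n^{-4/5}\Big\}\to1 .$$

Under a uniform design the number of free variables can be attached to a single function. Define the *essential dimension* $r(f)$ as the smallest integer $r\ge0$ such that

$$\dim\operatorname{span}\{\partial^\alpha f:|\alpha|\le k\}=O(k^r),\qquad k\to\infty .$$

Always $r(f)\le d$. A finite sum of functions, each depending on $r$ linear combinations of the regressors, has $r(f)\le r$. A harmonic function has $r(f)\le d-1$. The value 0 occurs exactly for the exponential polynomials, which are the finite sums of terms $P(\mathbf x)\exp(\zeta^{\rm T}\mathbf x)$ with $P$ a polynomial and $\zeta$ a complex vector.

*Theorem 3.* Suppose that assumptions 1–4 hold and that $p$ is constant on $\Omega$. If $r(f)=r\ge1$, then for some $c>0$

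$$P\Big\{\inf_{\mathbf h\in\mathcal H_n}\mathrm{ISE}(\mathbf h)\ge c\,\tau_{d-r+1}\Big\}\to1 .$$

In particular, no selector with values in $\mathcal H_n$ beats $n^{-4/5}$ unless $f$ is an exponential polynomial on $S^\circ$.

## 4. Attaining the bounds

For $0\le m\le d$, let $W_m$ be the set of $f\in C^\infty(\Omega)$ that satisfy

$$\sum_{\lambda=1}^d\partial_\lambda^{2j}f=0,\qquad j=1,\dots,m .$$

*Theorem 4.* Suppose that assumptions 1–3 hold and that $p$ is constant on $\Omega$. Let $0\le m\le d$ and $h_1=\dots=h_d=n^{-1/(4m+4+d)}$.

(a) Every $f\in W_m$ has $\mathrm{ISE}(\mathbf h)=O_p(\tau_{m+1})$.

(b) For each $\mathbf x^0\in S^\circ$ and $\beta\in A_m$, there is a polynomial $F_\beta\in W_m$ with $\partial^\beta F_\beta(\mathbf x^0)=1$ and $\partial^{\beta'}F_\beta(\mathbf x^0)=0$ for all other $\beta'\in A_m$.

(c) If $m<d$, then $W_m$ contains an entire function with $r(f)=d-m$.

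For $m\ge1$, part (a) shows that $V_m$ contains the restrictions of all of $W_m$. By part (b), no index can then be removed from $A_m$ in theorem 2, and the dimension $2^d d!$ is attained. By parts (a) and (c), the rate in theorem 3 is attained for every $d$ and $r$.

Table 1 lists the exponents. For $1<r<d$ they exceed the exponent $4/(4+r)$ of an ordinary local linear fit with $r$ regressors.

**Table 1.** Best exponent $a$ in the rate $n^{-a}$ among functions of essential dimension $r$ (uniform design, assumption 4)

| | $r=5$ | $r=4$ | $r=3$ | $r=2$ | $r=1$ |
|---|---|---|---|---|---|
| $d=2$ | | | | 2/3 | 4/5 |
| $d=3$ | | | 4/7 | 8/11 | 4/5 |
| $d=4$ | | 1/2 | 2/3 | 3/4 | 4/5 |
| $d=5$ | 4/9 | 8/13 | 12/17 | 16/21 | 4/5 |

Two examples with $d=2$ and constant $p$ illustrate the results. For $\mathbf a\notin\Omega$, the function $\log|\mathbf x-\mathbf a|$ is harmonic and is not an exponential polynomial. By theorems 3 and 4, its best rate is exactly $n^{-4/5}$.

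The example of Yang and Tschernig (1999), taken here with an interior weight, belongs to the exceptional class. For $f(\mathbf x)=\exp(x_1)\sin(\pi x_2)$,

$$T_{\mathbf h}f=M(h_1^2)\,M(-\pi^2h_2^2)\,f .$$

By the implicit function theorem, the factor equals 1 along a curve $h_2^2=h_1^2/\pi^2+O(h_1^4)$. The bias vanishes on this curve, and $h_1=n^{-\delta}$ gives an error of order $n^{-1+2\delta}$. Exponential polynomials must therefore be excluded from theorem 3.

## 5. Conclusion

Without the curvature condition, the rate $n^{-4/(d+4)}$ can be improved through the rates $n^{-4m/(4m+d)}$ as far as the univariate rate $n^{-4/5}$. For kernels satisfying assumption 4, each step removes one free variable from the class of functions that benefit. A given bandwidth sequence can improve further only on a space of dimension at most $2^d d!$.

The lower bounds in theorem 2 hold for every smooth design, but we have proved their sharpness only for the uniform design. We have not treated boundary regions or full bandwidth matrices. The uniform kernel does not satisfy assumption 4, and we do not know whether theorem 2 holds for it.

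## Appendix A

*Proposition 1.* Assumption 4 holds for the tricube kernel. It also holds for $K(u)\propto(1-u^2)_+^j$ whenever $j\ge1$ is an integer and $2j+3$ is a prime power. The cases $j=1,2,3$ are the Epanechnikov, biweight and triweight kernels.

*Proof.* Write $\rho_k=M_k/M_1^k$, and let $\operatorname{ord}_\ell$ denote the exponent of the prime $\ell$ in a rational number.

Let $a=2j+3=\ell^e\ge5$. The moment of order $2k$ is $\prod_{i=0}^{k-1}(2i+1)/(a+2i)$, so

$$\rho_k=\frac{a^{k-1}}{k!\,\prod_{i=1}^{k-1}(a+2i)} .$$

We count the $i\in\{1,\dots,k-1\}$ for which $\ell^s$ divides $a+2i$. If $s\le e$, then $\ell^s$ divides $i$, so there are at most $(k-1)/\ell^s$ of them. If $s>e$, then $a\le\ell^s/3$ and $a+2i=(2t-1)\ell^s$ for some $t\ge1$. Hence $2i\ge2t\ell^s/3$, and there are at most $3(k-1)/\ell^s$ of them. Summing over $s$ and using $\operatorname{ord}_\ell(k!)\le(k-1)/(\ell-1)$ gives

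$$\operatorname{ord}_\ell(\rho_k)\ge(k-1)\Big(e-\frac{2+2/a}{\ell-1}\Big).$$

This is positive for $k\ge2$, because either $\ell\ge5$, or $\ell=3$ and $e\ge2$.

For the tricube kernel $\frac{70}{81}(1-|u|^3)_+^3$, the moment of order $2k$ is

$$\frac{280}{(2k+1)(2k+4)(2k+7)(2k+10)} .$$

Thus $M_1=35/486$ and $\operatorname{ord}_3(M_1^{-k})=5k$. Also $\operatorname{ord}_3\{(2k)!\}<k$. The four factors in the denominator are prime to 3 when $k=2$, and each is less than $3^k$ when $k\ge3$. Hence $\operatorname{ord}_3(\rho_k)>5k-k-4k=0$. ∎

For equal bandwidths and a uniform design, the cancellation equations reduce to those defining $W_d$ as soon as the cumulants of $K$ of orders $2,4,\dots,2d$ are non-zero. This condition is not enough for general bandwidth vectors.

*Proposition 2.* Let $d=3$, let $p$ be constant on $\Omega$ and let assumptions 1 and 2 hold. There are a kernel and a bandwidth sequence satisfying assumption 3 such that the cumulants of orders 2, 4 and 6 are non-zero and $V_3$ has infinite dimension.

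*Proof.* Write $\log M(z)=\sum_j\kappa_jz^j$, so that $(2j)!\,\kappa_j$ is the cumulant of order $2j$. The Epanechnikov kernel $K_0$ has

$$\kappa_1=\frac1{10},\qquad\kappa_2=-\frac1{700},\qquad\kappa_3=\frac1{23625},\qquad\kappa_4=-\frac{37}{24255000}.$$

For $0\le a\le1$ consider

$$K(u)=(1-aL^{-8})K_0(u)+\tfrac12aL^{-8}\{K_0(u-L)+K_0(u+L)\}.$$

As $L\to\infty$, uniformly in $a$, the values $\kappa_1,\kappa_2,\kappa_3$ tend to those of $K_0$, and $\kappa_4\to\kappa_4(K_0)+a/8!$. For large $L$, the quantity $\kappa_4+2\kappa_2^3/\kappa_1^2$ is therefore negative at $a=0$ and positive at $a=1$. Choose $a$ so that it vanishes.

Put $\vartheta=(-2\kappa_2/\kappa_1)^{1/2}$, $\mathbf h=(t,t,t^2)$ and

$$f_s(\mathbf x)=\exp(sx_1+\vartheta s^2x_3)\cos(sx_2),\qquad s>0 .$$

Then $T_{\mathbf h}f_s=M(s^2t^2)M(-s^2t^2)M(\vartheta^2s^4t^4)f_s$. The logarithm of the factor is

$$(2\kappa_2+\kappa_1\vartheta^2)(st)^4+(2\kappa_4+\kappa_2\vartheta^4)(st)^8+O(t^{12})=O(t^{12}).$$

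Hence $R_n(\mathbf h,f_s)=O\{t^{24}+(nt^4)^{-1}\}$, which is $o(n^{-4/5})$ for $t=n^{-1/28}$. The functions $f_s$ are linearly independent. ∎

## Appendix B

Throughout, $S$ is a compact box with non-empty interior, and $\Omega\supset S$ is open.

(a) The density $p$ is positive and infinitely differentiable on $\Omega$. The weight $w\ge0$ is bounded, vanishes outside $S$ and is continuous and positive on $S^\circ$ (assumption 1).

(b) The functions $f$ and $g$ are continuous on $\Omega$, $g$ is positive there, and $\epsilon$ has finite moments of all orders (assumption 2).

(c) The kernel is a symmetric, compactly supported, Lipschitz probability density, and the bandwidths lie in $\mathcal H_n$ with $0<\delta\le1/(10d)$ (assumption 3).

(d) There is a prime $\ell$ such that, for every $k\ge2$, $M_k/M_1^k$ is rational and its numerator in lowest terms is divisible by $\ell$ (assumption 4).

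We write $v_\lambda=h_\lambda^2$. For a multi-index $\gamma$, we write $\mathbf v^\gamma=\prod_\lambda v_\lambda^{\gamma_\lambda}$ and $M_\gamma=\prod_\lambda M_{\gamma_\lambda}$.

*Proof of theorem 1.* We use Rosenthal's inequality (Hall and Heyde (1980), theorem 2.12). For martingale differences $\Delta_k$ and $s\ge2$, it states that

$$E\Big|\sum_k\Delta_k\Big|^s\le C_s\Big[E\Big\{\sum_kE(\Delta_k^2\mid\mathcal F_{k-1})\Big\}^{s/2}+\sum_kE|\Delta_k|^s\Big].$$

Put $\nu=n\Pi$, so that $n^\delta\le\nu\le n^{1-\delta}$ and $R_n\ge c/\nu$. Constants below may depend on $s$, but not on $n$, $\mathbf h\in\mathcal H_n$ or $\mathbf x\in S$. For large $n$, all kernel windows lie in a fixed compact subset of $\Omega$. Uniformly on $S\times\mathcal H_n$,

$$D_{\mathbf h}\to p\operatorname{diag}(1,2M_1I_d),\qquad\theta_{\mathbf h}\to fe_0. \tag{B.1}$$

Let $z_i=z\{(\mathbf X_i-\mathbf x)/\mathbf h\}$, with componentwise division, and define

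$$\hat D=\frac1n\sum_iK_{\mathbf h}(\mathbf X_i-\mathbf x)z_iz_i^{\rm T},\qquad \eta_i=K_{\mathbf h}(\mathbf X_i-\mathbf x)z_i(Y_i-z_i^{\rm T}\theta_{\mathbf h}),\qquad \xi_i=e_0^{\rm T}D_{\mathbf h}^{-1}\eta_i .$$

A bar denotes an average over $i$. We have $E\hat D=D_{\mathbf h}$, $E\eta_i=0$ and $|\eta_i|\le C(1+|\epsilon_i|)K_{\mathbf h}(\mathbf X_i-\mathbf x)$. When $\hat D$ is invertible, $\hat f_{\mathbf h}-T_{\mathbf h}f=e_0^{\rm T}\hat D^{-1}\bar\eta$. By Rosenthal's inequality, $\hat D-D_{\mathbf h}$ and $\bar\eta$ have $L^s$-norms at most $C\nu^{-1/2}$.

The event $\max_i|\epsilon_i|\le n$ has probability tending to 1. On it, all these quantities are Lipschitz in $(\mathbf x,\mathbf h)$, with a constant bounded by a power of $n$. Indeed, $(\mathbf x,\mathbf h)$ enters only through $K_{\mathbf h}(\mathbf y-\mathbf x)$ and $z\{(\mathbf y-\mathbf x)/\mathbf h\}$, and each $h_\lambda\ge1/n$. Markov's inequality with large $s$, applied on a grid of polynomial size, now gives

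$$\sup_{\mathbf x,\mathbf h}\nu^{1/2}\big(|\hat D-D_{\mathbf h}|+|\bar\eta|\big)\le n^{\delta/8}$$

with probability tending to 1. In that case $\hat D$ is invertible throughout, and

$$|\hat f_{\mathbf h}-T_{\mathbf h}f-\bar\xi|\le Cn^{\delta/4}/\nu\le Cn^{-\delta/4}R_n^{1/2}.$$

It remains to treat $\|\Xi_n\|^2$, where $\Xi_k=T_{\mathbf h}f-f+n^{-1}\sum_{i\le k}\xi_i$. With $(\cdot,\cdot)$ the inner product of $\|\cdot\|$,

$$\|\Xi_n\|^2=\|T_{\mathbf h}f-f\|^2+\frac1{n^2}\sum_i\|\xi_i\|^2+\frac2n\sum_k(\Xi_{k-1},\xi_k). \tag{B.2}$$

By expression (B.1) and a change of variables, the mean of the second term is $\nu^{-1}\{\int K^2\int g^2w+o(1)\}$, uniformly in $\mathbf h$. Since $\|\xi_i\|^2\le C(1+|\epsilon_i|)^2/\Pi$, its deviation from its mean has $L^s$-norm at most $Cn^{-1/2}/\nu$.

The third term is a martingale. For non-random $\varphi$, the Cauchy–Schwarz inequality gives

$$E(\varphi,\xi_k)^2\le C\,E\int\varphi^2(\mathbf x)K_{\mathbf h}(\mathbf X_k-\mathbf x)\,w(\mathbf x)p(\mathbf x)\,d\mathbf x\le C\|\varphi\|^2 .$$

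Hence $\Delta_k=(\Xi_{k-1},\xi_k)/n$ satisfies

$$E(\Delta_k^2\mid\mathcal F_{k-1})\le C\|\Xi_{k-1}\|^2/n^2,\qquad|\Delta_k|\le C\|\Xi_{k-1}\|(1+|\epsilon_k|)(n\nu)^{-1/2}.$$

Rosenthal's inequality at each $\mathbf x$, followed by Minkowski's inequality, gives $(E\|\Xi_k\|^s)^{1/s}\le CR_n^{1/2}$. For $s\ge2/\delta$, the third term in equation (B.2) therefore has $L^s$-norm at most

$$CR_n^{1/2}\{n^{-1/2}+n^{1/s}(n\nu)^{-1/2}\}\le CR_n^{1/2}n^{-1/2}\le Cn^{-\delta/2}R_n .$$

Thus $\|\Xi_n\|^2/R_n$ differs from a non-random quantity that tends uniformly to 1 by a term of $L^s$-norm $O(n^{-\delta/2})$. The grid argument, applied once more, completes the proof. ∎

The proof of theorem 2 uses three lemmas. The first expands the bias without assuming that $f$ is smooth. We write $\langle\cdot,\varphi\rangle$ for the action of a distribution on a test function.

*Lemma 1.* There are operators $L_\gamma=\sum_{\alpha\le2\gamma}a_{\gamma\alpha}(\mathbf x)\partial^\alpha$, with smooth coefficients and $a_{\gamma,2\gamma}=M_\gamma$, such that for every continuous $f$, every $\varphi\in C_c^\infty(S^\circ)$ and every $N$,

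$$\int(T_{\mathbf h}f-f)\varphi=\sum_{1\le|\gamma|\le N}\mathbf v^\gamma\langle L_\gamma f,\varphi\rangle+O(|\mathbf h|^{2N+2}).$$

Here $\alpha\le2\gamma$ is meant componentwise. If $p$ is constant on $\Omega$, then $L_\gamma=M_\gamma\partial^{2\gamma}$.

*Proof.* We have

$$T_{\mathbf h}f(\mathbf x)=\int K(\mathbf u)\,\omega(\mathbf x,\mathbf h,\mathbf u)f(\mathbf x+\mathbf{hu})\,d\mathbf u,\qquad\omega=e_0^{\rm T}D_{\mathbf h}(\mathbf x)^{-1}z(\mathbf u)\,p(\mathbf x+\mathbf{hu}). \tag{B.3}$$

The function $\omega$ is smooth for $\mathbf h$ in a neighbourhood of the origin of $R^d$, and $\omega(\mathbf x,\mathbf 0,\mathbf u)=1$. It is unchanged when $h_\lambda$ and $u_\lambda$ change sign together. Therefore

$$\int(T_{\mathbf h}f)\varphi=\iint f(\mathbf y)K(\mathbf u)\,\omega(\mathbf y-\mathbf{hu},\mathbf h,\mathbf u)\,\varphi(\mathbf y-\mathbf{hu})\,d\mathbf u\,d\mathbf y$$

is smooth in $\mathbf h$, is even in each $h_\lambda$ and equals $\int f\varphi$ at $\mathbf h=\mathbf 0$. The Taylor coefficient of $\mathbf h^{2\gamma}$ has the form $\int f\psi_\gamma$, where $\psi_\gamma\in C_c^\infty(S^\circ)$ does not depend on $f$.

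For smooth $f$ we can instead differentiate equation (B.3). This identifies the coefficient as $\langle L_\gamma f,\varphi\rangle$, with

$$a_{\gamma\alpha}(\mathbf x)=\frac1{\alpha!\,(2\gamma-\alpha)!}\int K(\mathbf u)\,\mathbf u^\alpha\,\partial_{\mathbf h}^{2\gamma-\alpha}\omega(\mathbf x,\mathbf 0,\mathbf u)\,d\mathbf u .$$

Hence $\psi_\gamma$ is the formal adjoint of $L_\gamma$ applied to $\varphi$, and the identification holds for all continuous $f$. Taking $\alpha=2\gamma$ gives $M_\gamma$. For constant $p$ we have $\omega\equiv1$. ∎

The second lemma replaces the orders of magnitude in an arbitrary bandwidth sequence by integer weights.

*Lemma 2.* Fix $N\ge1$, and let $\mathbf v=\mathbf v(n)\to\mathbf 0$ with $v_1\ge\dots\ge v_d>0$. There are a subsequence, integers $1\le q_1\le\dots\le q_d$ and a vector $\mathbf c\in(0,\infty)^d$ such that, for $|\gamma|,|\gamma'|\le N$,

$$\frac{\mathbf v^\gamma}{\mathbf v^{\gamma'}}\to\begin{cases}0&\text{if }\mathbf q\cdot\gamma>\mathbf q\cdot\gamma',\\ \mathbf c^{\gamma-\gamma'}&\text{if }\mathbf q\cdot\gamma=\mathbf q\cdot\gamma'.\end{cases}$$

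*Proof.* Put $y_\lambda=-\log v_\lambda$. Take a subsequence on which $\eta\cdot\mathbf y$ converges in $[-\infty,\infty]$ for each of the finitely many differences $\eta=\gamma-\gamma'$. Let $\mathcal E$ be the span of the differences with a finite limit. Write $\mathbf y=\mathbf y'+\mathbf y''$ with $\mathbf y'\in\mathcal E$ and $\mathbf y''\in\mathcal E^\perp$. Then $\mathbf y'$ converges, and we put $c_\lambda=\exp(-\lim y'_\lambda)$. For a difference with a finite limit, $\mathbf v^\eta\to\mathbf c^\eta$.

For every other difference, $\eta\cdot\mathbf y''$ has the same infinite limit as $\eta\cdot\mathbf y$. For one sufficiently large $n$, all these numbers $\eta\cdot\mathbf y''(n)$ therefore have the signs of their limits. Rational vectors are dense in $\mathcal E^\perp$, so some integer vector $\mathbf q\in\mathcal E^\perp$ gives the same signs. Thus $\mathbf q\cdot\eta$ is positive, zero or negative according as the limit of $\eta\cdot\mathbf y$ is $\infty$, finite or $-\infty$. Finally, $y_\lambda\to\infty$ gives $q_\lambda>0$, and $y_{\lambda+1}\ge y_\lambda$ gives $q_{\lambda+1}\ge q_\lambda$. ∎

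Given such a $\mathbf q$, assign the weight $\mathbf q\cdot\gamma$ to the monomial $\mathbf a^\gamma$ in the variables $a_1,\dots,a_d$. Define polynomials $G_j$ by

$$\prod_{\lambda=1}^dM(a_\lambda t^{q_\lambda})=\sum_{j\ge0}G_j(\mathbf a)t^j,\qquad\text{so that}\qquad G_j(\mathbf a)=\sum_{\mathbf q\cdot\gamma=j}M_\gamma\mathbf a^\gamma. \tag{B.4}$$

The third lemma is the only place where assumption 4 is used.

*Lemma 3.* Let assumption 4 hold, let $1\le m\le d$ and put $J=q_1+\dots+q_m$. Every monomial of weight $s$ can be written as

$$\mathbf a^\gamma=\sum_{j=1}^JU_j(\mathbf a)G_j(\mathbf a)+U_0(\mathbf a).$$

Here $U_j$, for $j\ge1$, is a linear combination of monomials of weight $s-j$. The polynomial $U_0$ is a linear combination of monomials $\mathbf a^\beta$ of weight $s$ with $\beta_\lambda<\lambda$ for all $\lambda\le m$.

*Proof.* After replacing $\mathbf a$ by $\mathbf a/M_1$, we may suppose that the coefficients of $M$ are rationals with denominators prime to $\ell$, and that $M(z)\equiv1+z$ modulo $\ell$.

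The assertion says that a certain finite list of polynomials spans the polynomials of weight $s$. Equivalently, their coefficient matrix has a non-zero minor whose order is the number of monomials of weight $s$. A minor that is non-zero modulo $\ell$ is non-zero. It is therefore enough to prove the assertion over the field with $\ell$ elements, where $M(z)=1+z$.

Work modulo the ideal generated by $G_1,\dots,G_J$. Then $\prod_\lambda(1+a_\lambda t^{q_\lambda})\equiv1$ modulo $t^{J+1}$. For $k\le m$ it follows that

$$\prod_{\lambda\ge k}(1+a_\lambda t^{q_\lambda})^{-1}\equiv\prod_{\lambda<k}(1+a_\lambda t^{q_\lambda})\pmod{t^{J+1}}. \tag{B.5}$$

Let $i_k$ be the smallest integer with $i_kq_k>q_1+\dots+q_{k-1}$. Since the $q_\lambda$ are non-decreasing, $i_k\le k$. By minimality, $i_kq_k\le q_1+\dots+q_k\le J$.

We may therefore compare the coefficients of $t^{i_kq_k}$ in expression (B.5). On the right the coefficient is 0, because the degree is too small. On the left it is $\sum(-1)^{|\gamma|}\mathbf a^\gamma$, summed over the monomials of weight $i_kq_k$ in $a_k,\dots,a_d$. One of these is $a_k^{i_k}$, and every other one contains a lower power of $a_k$.

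Consequently, any monomial divisible by $a_k^k$ for some $k\le m$ is congruent to a combination of monomials of the same weight that are smaller in the lexicographic order with $a_1\succ\dots\succ a_d$. There are finitely many monomials of each weight, so repeated reduction ends with a polynomial of the form $U_0$. Each $G_j$ is homogeneous of weight $j$, so the multipliers $U_j$ can be taken to have weight $s-j$. ∎

*Proof of theorem 2.* We may suppose that $V_m$ is not empty. Then $(n\Pi)^{-1}=o(\tau_m)$, which means that $n^{-d/(4m+d)}=o(\Pi)$. Since $T_{\mathbf h}$ is linear, $V_m$ is a linear space. The ordering of the bandwidths gives $v_1\cdots v_m\ge\Pi^{2m/d}$, and hence $\tau_m^{1/2}=o(v_1\cdots v_m)$. Thus every $f\in V_m$ satisfies

$$\|T_{\mathbf h}f-f\|=o(v_1\cdots v_m). \tag{B.6}$$

*Step 1: choice of weights.* Fix an integer $N\ge1/\delta$, so that $N\ge d$. Pass to the subsequence of lemma 2, which does not depend on $f$, and put $J=q_1+\dots+q_m$. We have $v_1^N\le n^{-2}=o(v_1\cdots v_m)$, so lemma 2 forces $Nq_1>J$. Every $\gamma$ of weight at most $J$ therefore has $|\gamma|<N$.

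*Step 2: differential equations.* Let $Z$ be the linear space of real arrays $(z_\gamma)_{1\le|\gamma|\le N}$ such that

$$\sum_\gamma z_\gamma\mathbf v^\gamma=o(v_1\cdots v_m). \tag{B.7}$$

For a test function $\varphi$, the product $wp$ is bounded away from 0 on its support. Lemma 1 and equation (B.6) therefore show that the array $(\langle L_\gamma f,\varphi\rangle)$ belongs to $Z$ for all $f\in V_m$ and all $\varphi$.

Let $1\le j\le J$, and suppose that some $\gamma^0$ has weight $j$. Take $z\in Z$ with $z_\gamma=0$ whenever $\mathbf q\cdot\gamma<j$, and divide equation (B.7) by $\mathbf v^{\gamma^0}$. By lemma 2, the terms of weight greater than $j$ tend to 0. So does the right-hand side, because $j\le J$. Hence

$$\sum_{\mathbf q\cdot\gamma=j}\mathbf c^\gamma z_\gamma=0 .$$

This linear functional on $Z$ thus vanishes on the common kernel of the co-ordinates of weight less than $j$, so it is a linear combination of those co-ordinates. It follows that there are real numbers $\pi_{j\gamma}$, not depending on $f$ or $\varphi$, with

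$$\sum_{\mathbf q\cdot\gamma=j}\mathbf c^\gamma L_\gamma f=\sum_{0<\mathbf q\cdot\gamma<j}\pi_{j\gamma}L_\gamma f,\qquad f\in V_m .$$

Give $\partial^\alpha$ the weight $\mathbf q\cdot\alpha$. By lemma 1, $L_\gamma$ equals $M_\gamma\partial^{2\gamma}$ plus terms of smaller weight. By step 1, the left-hand sum includes every $\gamma$ of weight $j$. Hence

$$G_j(c_1\partial_1^2,\dots,c_d\partial_d^2)f=P_jf,\qquad j=1,\dots,J,\quad f\in V_m, \tag{B.8}$$

where $P_j$ has smooth coefficients and contains only derivatives of weight less than $2j$. If no multi-index has weight $j$, this holds with $G_j=P_j=0$.

*Step 3: reduction of derivatives.* Write $\alpha=2\gamma+\sigma$ with $\sigma\in\{0,1\}^d$. In lemma 3 substitute $a_\lambda=c_\lambda\partial_\lambda^2$, multiply by $\partial^\sigma$ and apply the result to $f$. The left-hand side becomes $\mathbf c^\gamma\partial^\alpha f$.

The term $U_0$ produces derivatives $\partial^{2\beta+\sigma}f$ of weight $\mathbf q\cdot\alpha$. Their indices lie in $A_m$, because $2\beta_\lambda+\sigma_\lambda\le2\lambda-1$ for $\lambda\le m$. By equation (B.8) and Leibniz's rule, the terms $U_jG_j$ produce derivatives of weight less than $\mathbf q\cdot\alpha$, with smooth coefficients.

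Induction on the weight now expresses $\partial^\alpha f$ through the $\partial^\beta f$ with $\beta\in A_m$ and $\mathbf q\cdot\beta\le\mathbf q\cdot\alpha$. This is equation (3.1) with $C=q_d/q_1$. If $p$ is constant, all the coefficients in the argument are constant. Part (a) is proved.

*Step 4: the case $m=d$.* The set $A_d$ has $2\cdot4\cdots(2d)=2^dd!$ elements. By part (a), the vector $F=(\partial^\beta f)_{\beta\in A_d}$ satisfies

$$\partial_\lambda F=B_\lambda(\mathbf x)F,\qquad\lambda=1,\dots,d,$$

with smooth matrices $B_\lambda$ that do not depend on $f$. Since $f$ is continuous, $F$ lies in a local Sobolev space $H^s_{\rm loc}(S^\circ)$ for some real $s$. The system shows that $F\in H^s_{\rm loc}$ implies $F\in H^{s+1}_{\rm loc}$, so $F$ is smooth. Along any segment starting from a fixed $\mathbf x^0\in S^\circ$, $F$ solves a linear ordinary differential equation. The linear map $f\mapsto F(\mathbf x^0)$ is therefore injective on $V_d$. This proves part (b). ∎

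*Proof of corollary 1 and theorem 3.* By theorem 1, it suffices to show that

$$\liminf_{n\to\infty}\ \tau_m^{-1}\inf_{\mathbf h\in\mathcal H_n}R_n(\mathbf h,f)>0,$$

with $m=d$ for the corollary and $m=d-r+1$ for the theorem. Suppose that this fails. Then there are bandwidths $\mathbf h(n)\in\mathcal H_n$, defined for infinitely many $n$, with $R_n\{\mathbf h(n),f\}=o(\tau_m)$. After taking a subsequence and relabelling, they are ordered, and $f\in V_m$ for this sequence.

For the corollary, theorem 2(b) makes $f$ smooth, which is a contradiction. For the theorem, the coefficients in equation (3.1) are constant. The derivatives of $f$ of order at most $k$ then span a space of dimension at most $2^mm!\,(Ck+1)^{d-m}$. Hence $r(f)\le d-m=r-1$, again a contradiction. ∎

*Proof of theorem 4.* (a) Let $t$ be the common bandwidth. Since $\delta\le1/(10d)$, the vector $\mathbf h$ lies in $\mathcal H_n$. Take $\mathbf q=(1,\dots,1)$ in equation (B.4). Because $\omega\equiv1$ in equation (B.3), Taylor's theorem gives, uniformly on $S$,

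$$T_{\mathbf h}f-f=\sum_{j=1}^mt^{2j}G_j(\partial_1^2,\dots,\partial_d^2)f+O(t^{2m+2}).$$

The polynomial $G_j$ is symmetric and homogeneous of degree $j$. It is therefore a polynomial without constant term in the first $j$ power sums, and the sum vanishes for $f\in W_m$. Thus $R_n=O\{t^{4m+4}+(nt^d)^{-1}\}=O(\tau_{m+1})$, and theorem 1 applies.

(b) We use a standard basis from the theory of symmetric polynomials. By translation, take $\mathbf x^0=\mathbf 0$. In the polynomial ring in $\zeta_1,\dots,\zeta_d$, put $a_\lambda=\zeta_\lambda^2$, and let $I_m$ be the ideal generated by $\sum_\lambda a_\lambda^j$, $j=1,\dots,m$. By Newton's identities, $I_m$ is also generated by the elementary symmetric polynomials $E_1,\dots,E_m$ of $\mathbf a$.

Let $\Psi_k$ be the sum of all monomials of degree $k$ in $a_k,\dots,a_d$. Comparing coefficients of $t^k$ in

$$\prod_{\lambda\ge k}(1-a_\lambda t)^{-1}\prod_{\lambda=1}^d(1-a_\lambda t)=\prod_{\lambda<k}(1-a_\lambda t)$$

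shows that $\Psi_k\equiv(-1)^{k-1}E_k$ modulo $E_1,\dots,E_{k-1}$. Hence $\Psi_1,\dots,\Psi_m$ generate $I_m$. Their lexicographic leading monomials $\zeta_k^{2k}$ are pairwise coprime. By Buchberger's criterion they form a Gröbner basis, so the monomials divisible by no leading monomial form a basis of the quotient ring (Cox *et al.* (2015), chapters 2 and 5). These are the $\zeta^\beta$ with $\beta\in A_m$.

Let $\Lambda_\beta(P)$ be the coefficient of $\zeta^\beta$ when a polynomial $P$ is expanded in this basis modulo $I_m$. Define

$$F_\beta(\mathbf x)=\sum_{|\alpha|=|\beta|}\Lambda_\beta(\zeta^\alpha)\,\mathbf x^\alpha/\alpha! .$$

Since $I_m$ is homogeneous, $P(\partial)F_\beta(\mathbf 0)=\Lambda_\beta(P)$ for every $P$. This gives the stated values of the derivatives. For $P\in I_m$, it also shows that all derivatives of the polynomial $P(\partial)F_\beta$ vanish at $\mathbf 0$. Hence $F_\beta\in W_m$.

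(c) The basis just described shows that $r(f)\le d-m$ for every $f\in W_m$. Let $\beta(k)=(0,\dots,0,k^2,\dots,k^2)$, with $m$ zeros, and put

$$f=\sum_{k\ge1}\varepsilon_kF_{\beta(k)} .$$

Choose $\varepsilon_k>0$ so small that the $k$th term has modulus at most $2^{-k}$ on the complex ball of radius $k$. Then $f$ is entire and belongs to $W_m$. Every multi-index whose first $m$ entries vanish lies in $A_m$. On the slice $x_1=\dots=x_m=0$, the $k$th term is therefore a positive multiple of $(x_{m+1}\cdots x_d)^{k^2}$.

Suppose that $P(\partial_{m+1},\dots,\partial_d)f=0$ on $S^\circ$ for a polynomial $P$ of degree at most $s$. By analyticity, the equation also holds on the slice. There the $k$th term contributes only monomials of degrees between $(d-m)k^2-s$ and $(d-m)k^2$. For $k>s$ no other term contributes to these degrees, so

$$P(\partial_{m+1},\dots,\partial_d)(x_{m+1}\cdots x_d)^{k^2}=0 .$$

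The derivatives of this monomial of order at most $s$ are non-zero multiples of distinct monomials, so $P=0$. All derivatives of $f$ in the last $d-m$ variables are thus linearly independent, and $r(f)\ge d-m$. ∎
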